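\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\hf}{\hat f}
\newcommand{\hU}{\hat U}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{On maximum likelihood estimation\\ of an analytic density in $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A density on $\R$ is estimated from $n$ independent observations. It is known to be analytic in a strip, and its real part on the boundary has $L_p$-norm at most $M$. Stepanova bounded the local $L_p$-risk of a Fej\'er-type kernel estimator on this class. We show that the maximum likelihood estimator satisfies the same bound if and only if $p=M=1$; in every other case it loses a power of $n$. For $p=M=1$ the class consists of hyperbolic secant mixtures. We prove that, uniformly over all mixing distributions, the error of maximum likelihood is then to first order the stochastic error of a kernel estimator with a nonrandom local bandwidth. The estimator attains the exact minimax constant in $L_2$, and for regular mixing distributions its limiting variance is given by a harmonic measure.
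\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are drawn independently from a density $f$ on $\R$ that extends analytically to the strip $|\im z|<\g$, and that $f$ is to be estimated in $L_p$, $1\le p<\infty$. Stepanova (2011) introduced for this problem the class $\F(\g,p,M)$ of densities
\[
f=G*u,\qquad \|u\|_p\le M,\qquad G(x)=\frac1{2\g\cosh(\pi x/2\g)},
\]
with a moment condition added when $p<2$. Here $u$ is the real part of $f$ on the boundary of the strip. Put
\[
N=\frac{\log n}{2\g},\qquad M_p=(\E|\mathcal N(0,1)|^p)^{1/p},\qquad
\psi_p(n)=M_p\Big(\frac{N\|f\|_{p/2}}{\pi n}\Big)^{1/2}.
\]
She constructed an estimator $f_n$ from a Fej\'er-type kernel with frequency cut-off $N$. For the loss $l(t)=t$, her theorem says that at every $f_0\in\F(\g,p,M)$
\begin{equation}\label{step}
\lim_{\V\searrow f_0}\limsup_{n\to\infty}\sup_{f\in\V}\psi_p^{-1}(n)\,\E_f\|f_n-f\|_p\le1,
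\end{equation}
where $\V$ runs over the vicinities of $f_0$. Rates for analytic densities go back to Ibragimov and Hasminskii (1980). Exact constants were found by Golubev and Levit (1996) at a point and by Schipper (1996) in $L_2$. For $p\ge2$ the constant in $\psi_p(n)$ was conjectured by Guerre and Tsybakov (1998); see also Mason (2009).

The class $\F(\g,p,M)$ is convex and uniformly bounded, so one can maximize the likelihood over it and choose neither a kernel nor a bandwidth. For which $p$ and $M$ does the resulting estimator $\hf$ satisfy (\ref{step})? Theorem 1 says that this happens exactly when $p=M=1$. In all other cases, isolated observations in the tails use up the allowance $\|u\|_p\le M$, and the centre of the density is oversmoothed.

When $p=M=1$, the relations $\int u=1$ and $\|u\|_1\le1$ force $u\ge0$. The class is then a location mixture model, and $\hf$ is the estimator of Kiefer and Wolfowitz (1956). Theorem 2 linearizes this estimator at every point, for every $n$ and every mixing distribution, with no condition on tails, support or smoothness. It follows that $\hf$ attains the constant in (\ref{step}) in all the norms $L_p$ at once. Theorem 3 shows that it does strictly better than $f_n$ when the mixing density is supported by a proper finite union of intervals.

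The closest earlier results on the Kiefer--Wolfowitz estimator concern Gaussian and Poisson mixtures. Nearly parametric Hellinger rates are due to Ghosal and van der Vaart (2001) and Zhang (2009). The sharp rate for subgaussian mixing distributions is given by Wang and Li (2026), who attribute the one-dimensional case to Hundrieser and Manole. Adaptation to the mixing distribution is studied by Zhang and Volgushev (2026) and Han, Shen and Wu (2026). The preprint [LSA] gives risk bounds on intervals that are uniform over all mixing distributions; our preliminary bound (\ref{cra}) is of the same kind. Polyanskiy and Wu (2020) applied complex analysis to the first-order conditions in order to count atoms. The risk bounds in these works describe orders of magnitude, whereas (\ref{step}) requires the leading term of the error. On the negative side, Birg\'e and Massart (1993) showed that minimum contrast estimators can be suboptimal on classes of low smoothness. In Theorem 1 the cause lies in the tails instead.

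Section 2 describes the classes and Section 3 the estimator. The results are stated in Section 4 and derived in Section 5, using four lemmas. Section 6 deduces the lemmas from three propositions, which are proved in Section 7.

\section{Analytic functional classes}

\subsection{Preliminaries}

A change of scale reduces everything to $\g=\pi/2$, and it alters $M$ only if $p>1$. Outside Sections 1 and 4 we therefore take
\[
\g=\frac\pi2,\qquad G(z)=\frac1{\pi\cosh z},\qquad G(z\mp i\g)=\frac{\pm i}{\pi\sinh z}.
\]
We write $z=x+iy$, and $\int_{(y)}$ is the integral from left to right along $\R+iy$.

We have $|\cosh z|^2=\sinh^2x+\cos^2y$, and so $|G(z)|\le G(x)/|\cos y|$ and $\|G(\cdot+iy)\|_1\le C\log(2/|\cos y|)$. For $|y|<\g$ the function $\re G(\cdot+iy)$ is a probability density, and it is at least $G\cos y$. Hence, if $g$ is the convolution of $G$ with a finite positive measure, plus a nonnegative constant, then
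\begin{equation}\label{har}
g(x)\le e^{|x-t|}g(t),\qquad g(x)\cos y\le\re g(z)\le|g(z)|\le \frac{g(x)}{\cos y}\quad(|y|<\g).
\end{equation}

Let $\A_y$ be the set of functions that are real on $\R$ and are analytic and bounded in $|\im z|<y'$ for some $y'>y$. For $g\in\A_y$, $0<y<\pi$ and $s\in\R$, Cauchy's formula gives
\begin{equation}\label{cau}
g(s)=\re\int_{(y)}g(z)G(z-i\g-s)\,dz=\re\int_{(-y)}g(z)G(z+i\g-s)\,dz.
\end{equation}

\subsection{Kernels with a variable frequency}

For an analytic function $\Theta$ that is real on $\R$, put
\[
k_\Theta(z,s)=\frac{\sin(\Theta(z)-\Theta(s))}{\pi(z-s)}\,e^{-(z-s)^2}.
\]
If $\Theta$ is analytic with $\im\Theta\ge0$ on $0\le\im z\le y$, then every $g\in\A_y$ satisfies
\begin{equation}\label{rep}
g(s)=\int_\R k_\Theta(t,s)g(t)\,dt+\re\int_{(y)}g(z)\,\frac{ie^{i(\Theta(z)-\Theta(s))-(z-s)^2}}{\pi(z-s)}\,dz .
\end{equation}
To see this, lower the last contour to $\R$. The half residue at $s$ contributes $g(s)$, and the principal value cancels the first integral.

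\subsection{Classes of density functions}

For $p<2$ fix $\lambda$ with $(2-p)/p<\lambda\le2$, and for $p\ge2$ put $\lambda=0$. The class $\F(\g,p,M)$ consists of the densities $f=G*u_f$ with $\|u_f\|_p\le M$ and $\int|x|^\lambda f<\infty$. We assume that it is not empty, which for $p=1$ means $M\ge1$. As in Stepanova (2011), vicinities are taken in the metric
\[
\|u_f-u_g\|_p+\int|x|^\lambda|f-g|\quad(p<2),\qquad \|u_f-u_g\|_p+\|f-g\|_{p/2}\quad(p\ge2).
\]

\section{Maximum likelihood estimators}

\subsection{Definition of the estimator}

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. The likelihood need not attain its supremum on $\F(\g,p,M)$, so we pass to the set
\[
\mathcal K=\Big\{g=G*u:\ g\ge0,\ \int g\le1,\ \|u\|_p\le M\Big\},
\]
where $u$ may be a signed measure if $p=1$. This set is convex and compact under pointwise convergence. The \emph{maximum likelihood estimator} $\hf$ is any measurable maximizer of $P_n\log g$ over $\mathcal K$. Differentiation along segments gives $P_n(g/\hf)\le1$ for $g\in\mathcal K$. By homogeneity,
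\begin{equation}\label{kkt}
P_n(g/\hf)\le\max\Big\{\int g,\ \frac{\|u\|_p}{M}\Big\}\qquad\text{whenever }g=G*u\ge0.
\end{equation}

\subsection{Some properties in the case $p=M=1$}

Since $G*u\le G*|u|$, in this case $\hf=G*\hU$ for a probability measure $\hU$. We allow the true density to be $f=G*U$ with an arbitrary probability measure $U$. Put
\[
\rho(dt)=\frac{P_n(dt)}{\hf(t)}-dt,\qquad D=G*\rho,\qquad H(z)=D(z-i\g)\quad(0<y<\pi).
\]
From (\ref{kkt}) and $\int D\,d\hU=0$ we get the usual conditions (Lindsay (1983))
\begin{equation}\label{lin}
D\le0\ \text{ on }\R,\qquad D=0\ \text{ on }\operatorname{supp}\hU .
\end{equation}
The equation $D(s)=0$ is polynomial of degree $2n$ in $e^s$, and its real solutions are multiple. So $\hU$ has at most $n$ atoms. It is almost surely unique, because the values $\hf(X_i)$ are unique and Cauchy matrices are nonsingular.

We write $\|Z\|_{(r)}=(\E|Z|^r)^{1/r}$, $r\ge1$, and
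\[
\Delta=\hf-f,\quad q=\hf+\frac1n,\quad m=1+nf,\quad \sigma=\frac{\sqrt m}n,\quad L=1+\log m .
\]
Unless a distribution has been fixed, the constants $c,C>0$ may depend on $r$, but not on $n$, $U$ or $x$. Inequalities (\ref{har}) apply to $q$ and $m$, and we use them freely.

By (\ref{lin}), the measure $P_n/\hf$, and hence $|\rho|$, gives mass at most $C$ to each unit interval. In particular $\hf(x)\ge cP_n[x,x+1]$. Also, there is an absolute constant $R$ such that $\int_{|t-s|\le R}G(s-t)P_n(dt)/\hf(t)\ge1/2$ for $s\in\operatorname{supp}\hU$. Integration in $\hU(ds)$ gives $\hU[x,x+1]\le2P_n[x-R,x+R+1]$. Thus
\begin{equation}\label{det}
cP_n[x,x+1]\le\hf(x)\le C\,(G*P_n)(x).
\end{equation}
We use two standard moment bounds. A binomial variable $B$ satisfies $\E(1+B)^{-r}\le C(1+\E B)^{-r}$, and by Bernstein's inequality
\begin{equation}\label{ber}
\|(P_n-P)\varphi\|_{(r)}\le C\big\{(P|\varphi|^2/n)^{1/2}+\|\varphi\|_\infty/n\big\}.
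\end{equation}
With (\ref{det}) they yield
\begin{equation}\label{mom}
\|q(x)\|_{(r)}\le Cm(x)/n,\qquad \|1/q(x)\|_{(r)}\le Cn/m(x).
\end{equation}

Finally, define the signed measure $\xi=P_n-P+\rho/n$. Then
\begin{equation}\label{id}
q\rho=\xi-\Delta ,
\end{equation}
and for nonrandom $\varphi$, by (\ref{ber}) and the bound on $|\rho|$,
\begin{equation}\label{noise}
|\varphi(t)|\le e^{-|t-x|}\ \text{ for all }t\quad\Longrightarrow\quad\|\xi(\varphi)\|_{(r)}\le C\sigma(x).
\end{equation}
Let $\Theta$ in (\ref{rep}) be nonrandom, and put $\ell_\Theta(t)=\xi(k_\Theta(t,\cdot))$. Let $g\in\A_y$ be a random function that is integrable on $\R$ and on $\R+iy$. Integrating (\ref{rep}) against $\xi$ and using (\ref{noise}) and H\"older's inequality, we get
\begin{equation}\label{split}
\Big\|\xi(g)-\int g\,\ell_\Theta\Big\|_{(r)}\le C_y\int_\R\|g(x+iy)\|_{(2r)}\,e^{-\im\Theta(x+iy)}\sigma(x)\,dx .
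\end{equation}

\section{Main results}

\head{Theorem 1.} {\it The maximum likelihood estimator for $\F(\g,p,M)$ satisfies {\rm(\ref{step})} if and only if $p=M=1$. More precisely:

{\rm(a)} If $p=M=1$, then
\[
\limsup_{n\to\infty}\ \sup_{f\in\F(\g,1,1)}\psi_1^{-1}(n)\,\E_f\|\hf-f\|_1\le1 .
\]

{\rm(b)} If $(p,M)\ne(1,1)$, then for every $f_0\in\F(\g,p,M)$, every vicinity $\V$ of $f_0$ and every $a>\lambda/(2+2\lambda)$,}
\[
\lim_{n\to\infty}\ \sup_{f\in\V}\Pb_f\big(\|\hf-f\|_p>n^{-a}\big)=1 .
\]

The threshold for $a$ is at most $1/3$. For $p\ge2$ it is zero, so that $\hf$ has no polynomial rate on any vicinity.

In the rest of this section $\hf$ is the estimator for $p=M=1$, and $f=G*U$. Put
\[
K_\nu(t)=\frac{\sin\nu t}{\pi t}\,e^{-(\pi t/2\g)^2}.
\]

\head{Theorem 2.} {\it For each $r\ge1$ there is a constant $C=C(\g,r)$ with the following property. For every probability measure $U$, every $n\ge1$ and every $x\in\R$, there is a nonrandom number $\nu\in[0,(\log m)/2\g]$, where $m=1+nf(x)$, such that}
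\[
\big\|\hf(x)-f(x)-(P_n-P)K_\nu(x-\cdot)\big\|_{(r)}\le C\,\frac{\sqrt m}{n}\Big\{\nu^{1/4}+(\log\log 16m)^4\Big\}.
\]

For large $\nu$ the linear term has standard deviation close to $(\nu f(x)/\pi n)^{1/2}$. It therefore dominates the remainder as soon as $\nu$ is large compared with $(\log\log n)^8$.

\head{Corollary 1.} {\it For each $1\le p<\infty$ there are a sequence $\e_n\to0$ and a constant $C$ such that, for all probability measures $U$ and all $n\ge2$,
\[
\E_f\|\hf-f\|_p^p\le(1+\e_n)\,\psi_p^p(n)+Cn^{1-p}\,\mathbb I(p>2).
\]
Moreover, with suprema over $\F(\g,1,1)$ or over all mixtures $G*U$,}
\[
\sup_f\E_f\|\hf-f\|_2^2\ \sim\ \inf_{\tilde f}\sup_f\E_f\|\tilde f-f\|_2^2\ \sim\ \frac{\log n}{2\pi\g n}.
\]

To identify $\nu$, let $S$ be a finite union of nondegenerate closed intervals, bounded or not. Let $\omega$ be the bounded harmonic function in $\{0<y<2\g\}\setminus(S+i\g)$ that equals $1$ on $S+i\g$ and $0$ on the lines $y=0$ and $y=2\g$. Put
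\[
\tau(x)=\g\,\partial_y\omega(x+iy)\big|_{y=0}.
\]
By the maximum principle $\omega\le y/\g$. By Hopf's lemma $0<\tau\le1$, with $\tau<1$ everywhere unless $S=\R$.

\head{Theorem 3.} {\it Let $U$ be supported by $S$, and let its absolutely continuous part have a density that is positive almost everywhere on $S$. Then for every $x\in\R$
\[
\sqrt{n/N}\,\big(\hf(x)-f(x)\big)\ \stackrel{d}{\longrightarrow}\ \mathcal N\big(0,\tau(x)f(x)/\pi\big).
\]
If $S=\R$, then also $\E_f(\hf(x)-f_n(x))^2=o(N/n)$.}

\head{Remark 1.} The number $\tau(x)$ is the ratio of the limiting variances of $\hf(x)$ and $f_n(x)$. For $S=[-A,A]$ it equals
\[
\tau(x)=\frac{\pi}{2\mathrm K(k)}\Big(1+k^2\sinh^2\frac{\pi x}{2\g}\Big)^{-1/2},\qquad k=\frac1{\cosh(\pi A/2\g)},
\]
where $\mathrm K$ is the complete elliptic integral of the first kind. Indeed, with this formula $\g^{-1}\im\int_0^z\tau$ vanishes on $\R$, equals $1$ on $S+i\g$, and has zero normal derivative on the rest of the line $y=\g$.

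\head{Remark 2.} Our upper bounds concern power losses, and we prove a matching minimax lower bound only in $L_2$. We do not claim that the threshold in Theorem 1(b) is exact for $p<2$.

\section{Proofs of Theorems 1--3}

For Theorems 2 and 3 we translate the point of interest to $0$, fix $r$, and write $L=L(0)$ and $N_0=\pi^{-1}\log m(0)$. If $L$ is bounded, Theorem 2 holds with $\nu=0$ by (\ref{mom}). So we assume that $L$ is large. Let $\e\in(0,1/4)$ be the absolute constant of Proposition 1 below, and put
\[
\delta=\frac\e2,\qquad w(x)=\frac1{\cosh\e x},\qquad \En(g)=\int\frac{wg^2}q .
\]
By the Cauchy--Schwarz inequality and (\ref{har}),
\begin{equation}\label{cs}
\int|g(t)|e^{-t^2/2}\,dt\le C\sqrt{q(0)\En(g)} .
\end{equation}

The first lemma supplies a nonrandom frequency that lies above the frequencies of the error $\Delta$ and below those of the residual $\rho$.

\head{Lemma 1.} {\it There are an absolute constant $y_0\in(0,\delta/4)$ and a nonrandom function $\Theta$, real on $\R$ and analytic for $|y|\le2y_0$, such that $\nu(x)=\Theta'(x)$ satisfies
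\begin{equation}\label{ph}
0\le\nu\le N_0,\qquad|\nu'|\le C\nu,\qquad|\Theta'(z)-\nu(x)|\le\nu(x)/2\quad(|y|\le2y_0),
\end{equation}
and, on the line $y=y_0$, with $h=\im\Theta$,}
\begin{equation}\label{lh}
\|\Delta(z)\|_{(4r)}\le CL^3\sigma(x)e^{h(z)+\delta|x|},\qquad
\|H(z)\|_{(4r)}\le\frac{CL^3}{\sqrt{m(x)}}\,e^{-h(z)+\delta|x|}.
\end{equation}

Put $b=3y_0^{-1}\log L$, so that $e^{-by_0}=L^{-3}$. Let $\Theta_\pm(z)=\Theta(z)\pm bz$. Let $\kappa=\exp(-b^2/\Theta')$, with $\kappa=0$ if $\nu\equiv0$, and define
\[
k_+(z,s)=k_{\Theta_+}(z,s),\qquad k_-(z,s)=\kappa(z)k_{\Theta_-}(z,s),\qquad\ell_\pm(z)=\xi(k_\pm(z,\cdot)).
\]
The factor $\kappa$ switches the lower kernel off where $\nu$ is small.

\head{Lemma 2.} {\it For real $x$ and $s$,
\begin{equation}\label{kk}
|k_\pm(x,s)-k_\Theta(x,s)|\le Cb^2e^{-(x-s)^2/2},
\end{equation}
and on the line $y=y_0$}
\begin{equation}\label{km}
|k_-(z,s)|\le CL^{-3}e^{h(z)-(x-s)^2}.
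\end{equation}

\head{Lemma 3.} $\|\En(\Delta-\ell_-)\|_{(r)}\le Cb^4/n$.

\head{Lemma 4.} {\it Under the conditions of Theorem 3, $\Theta$ in Lemma 1 can be chosen so that $\nu(0)/N\to\tau(0)$.}

\head{Proof of Theorem 2.} Write $\sigma=\sigma(0)$ and $\nu=\nu(0)$, and let $O(\cdot)$ refer to the norm $\|\cdot\|_{(r)}$. Formula (\ref{rep}) for $\Theta_+$ and the first bound in (\ref{lh}) give
\[
\Delta(0)=\int k_+(t,0)\Delta(t)\,dt+O(\sigma).
\]
By (\ref{id}) and (\ref{cau}),
\[
\xi(k_-(\cdot,0))-\int k_-(t,0)\Delta(t)\,dt=\rho\big(qk_-(\cdot,0)\big)=\re\int_{(y_0)}q(z)k_-(z,0)H(z)\,dz .
\]
This is $O(\sigma)$ by (\ref{mom}), (\ref{lh}) and (\ref{km}). Hence, with $\varphi=k_+(\cdot,0)-k_-(\cdot,0)$,
\[
\Delta(0)=\xi(k_-(\cdot,0))+\int\varphi\,(\Delta-\ell_-)+\int\varphi\,\ell_-+O(\sigma).
\]
The first integral is $O(b^4\sigma)$ by (\ref{kk}), (\ref{cs}) and Lemma 3. For the second, note that $|k_-(t,s)|\le C\min(L,|t-s|^{-1})e^{-(t-s)^2}$. Thus $|\int\varphi(t)k_-(t,s)\,dt|\le Cb^3e^{-|s|}$, and the second integral is $O(b^3\sigma)$ by (\ref{noise}).

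By (\ref{kk}) and (\ref{noise}), replacing $k_-$ by $k_\Theta$ in the first term costs $O(b^2\sigma)$. Replacing $\xi$ by $P_n-P$ then costs at most $CL/n\le C\sigma$. Finally, (\ref{ph}) gives $|\Theta(t)-\Theta(0)-\nu t|\le C\nu t^2e^{C|t|}$, so
\[
|k_\Theta(t,0)-K_\nu(t)|\le C\min(\nu|t|,|t|^{-1})\,e^{-|t|}.
\]
By (\ref{ber}), replacing $k_\Theta(\cdot,0)$ by $K_\nu$ costs $O(\nu^{1/4}\sigma+\sqrt\nu/n)$, and $\sqrt\nu/n\le\sigma$. \done

\head{Proof of Corollary 1 and Theorem 1(a).} Let $\zeta=(P_n-P)K_\nu(x-\cdot)$. By (\ref{har}),
\begin{equation}\label{var}
\int K_\nu^2(t)f(x-t)\,dt=f(x)\big\{\nu/\pi+O(\log(2+\nu))\big\}.
\end{equation}
The summands of $\zeta$ are bounded by $\nu/n$. The central limit theorem, with uniform integrability from Bernstein's inequality, therefore shows that for each $\eta>0$
\[
\|\zeta\|_{(p)}\le(1+\eta)M_p(\operatorname{Var}\zeta)^{1/2}+C_\eta\nu/n .
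\]
If $nf(x)\ge1$, then $\nu/n\le\sigma(x)\le(2f(x)/n)^{1/2}$. Since $\nu\le N$, Theorem 2 gives
\[
\|\Delta(x)\|_{(p)}\le(1+o(1))M_p\big(Nf(x)/\pi n\big)^{1/2}
\]
uniformly in $U$ and in such $x$.

If $nf(x)<1$, then (\ref{det}) and Rosenthal's inequality give $\E|\Delta(x)|^s\le Cf(x)n^{1-s}$ for $s\ge2$. For $p\le2$ this implies $\|\Delta(x)\|_{(p)}\le C(f(x)/n)^{1/2}$. For $p>2$ we take $s=p$. Integration in $x$ proves the upper bound, and with it Theorem 1(a).

The lower bound in $L_2$ is a standard use of the van Trees inequality (Gill and Levit (1995)); we only have to stay inside $\F(\g,1,1)$. Fix $A>0$ and $\eta\in(0,1)$. Let $g$ be the convolution of $\frac12G(\cdot/2)$ with the uniform density on $[0,A]$. Let $e_1,\ldots,e_J$ be the functions $\sqrt2\cos(2\pi jx/A)$ and $\sqrt2\sin(2\pi jx/A)$ with $0<2\pi j/A\le(1-\eta)N$. They are centred and orthonormal with respect to $g$, because the $A$-periodization of $g$ is constant. Also $\sum e_j^2=J\sim(1-\eta)NA/\pi$.

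Put $f_\theta=g\,(1+\sum\theta_je_j)$ with $|\theta_j|\le N/\sqrt n$. The sum tends to zero uniformly on $|y|\le\g$. So $\re f_\theta(\cdot+i\g)>0$ by a rescaled form of (\ref{har}), and $f_\theta\in\F(\g,1,1)$. The Fisher information matrix of one observation is $I+o(1)$ in operator norm, and a smooth product prior has information $O(n/N^2)I$. By the van Trees inequality, the Bayes risk for $f_\theta(x)$ is at least $(1-o(1))Jg^2(x)/n$, uniformly in $x$. Integrate in $x$, and then let $\eta\to0$ and $A\to\infty$, so that $A\|g\|_2^2\to1$. \done

\head{Proof of Theorem 3.} Use $\Theta$ from Lemma 4 in the proof of Theorem 2, with $r=2$. The remainder is $o(\sqrt{N/n})$, and the limit law follows from (\ref{var}) and Lindeberg's theorem. If $S=\R$, then $\nu\sim N$. The Fourier transform of the kernel of $f_n$ equals $1$ on $[-N,N]$ and falls linearly to $0$ at $\pm(N+O(1))$. So this kernel is within $o(\sqrt N)$ of $K_\nu$ in $L_2$. The bias of $f_n$ is at most $\int_N^\infty dt/\cosh\g t=O(n^{-1/2})$. The last assertion follows. \done

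\head{Proof of Theorem 1(b).} We shall use the following case of the Gagliardo--Nirenberg inequality.

\head{Fact 1.} {\it If $|g^{(j)}|\le C_j$ on $[-1,1]$ for all $j\ge0$, then for each $\eta\in(0,1)$ we have $\|g\|_{C^2[-1,1]}\le C\|g\|_{L_1[-1,1]}^{1-\eta}$, where $C$ depends only on $\eta$ and the $C_j$.}

\medskip
The derivatives of each order are uniformly bounded on $\mathcal K$. We may assume $a<1/2$. Choose $a'<a$ and $\mu>1+\lambda$ with $2a'>1-1/\mu$.

\head{Step 1: the density.} The interior of $\V$ contains a density $f_1=G*u_1$ such that $u_1$ is continuous, $\|u_1\|_p<M$ and $f_1\asymp(1+|x|)^{-\mu}$. To construct it, let $u_*$ be the probability density proportional to $(1+|x|/A)^{-\mu}$. Since $(p,M)\ne(1,1)$, we have $\|u_*\|_p<M$ for large $A$. Convolve $f_0$ with a narrow normal density, multiply by a wide Gaussian, and normalize. This gives densities $\tilde f_0$ that are entire, have Gaussian decay in the strip, and approximate $f_0$ in the metric of Section 2.3. Take $f_1=(1-t)\tilde f_0+tG*u_*$, choosing first $t$ small and then $\tilde f_0$ close to $f_0$.

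Fix a small $\alpha>0$ and a point $x_0$ with $|u_1(x_0)|<\alpha/2$. Define $\Lambda$ by $e^{\g\Lambda}=n^{a'}$, and put
\[
v(x)=\alpha e^{-(x-x_0)^2},\qquad s_n(x)=\sin\Lambda(x-x_0),\qquad f=G*(u_1+vs_n).
\]
A shift of the contour by $\g-1/\Lambda$ gives $|f-f_1|\le Cn^{-a'}e^{-|x|}\log n$. Hence $f\in\V$ for large $n$.

Let $R=(n\log^2n)^{1/\mu}$. Let $I$ be the set of $i$ such that $X_i\in[R,2R]$ and no other observation lies within $\log n$ of $X_i$. The number of observations in $[R,2R]$ is binomial with mean of order $R/\log^2n$, and each has such a neighbour with probability $O(1/\log n)$. Therefore, with probability tending to one,
\begin{equation}\label{ev}
|I|\ge cR/\log^2n,\qquad\sup_t|(P_n-P)(-\infty,t]|\le n^{-1/2}\log n .
\end{equation}
Suppose that for infinitely many $n$ some sample satisfies both (\ref{ev}) and $\|\hf-f\|_p\le n^{-a}$. We derive a contradiction with (\ref{kkt}) along this sequence.

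\head{Step 2: a competitor that saves mass.} Put $\eta=\log^{-2}n$ and
\begin{gather*}
\chi(z)=e^{-\eta^2z^2},\qquad\varphi(z)=\sum_{i\in I}(z-X_i)^2e^{-(z-X_i)^2},\\
g=\chi f_1+(1-\chi)(1-\eta\varphi)\hf .
\end{gather*}
We have $|\varphi|\le C$ on $|y|\le\g$, so $g\ge0$. Also $\varphi(X_j)\le n^{-2}$ for all $j$.

Inequality (\ref{kkt}) for $u=\mathbb I_{[X_i,X_i+1]}$ gives $\hf(X_i)\ge c/n$. Apply Fact 1 to $t^2\hf(X_i+t)$, whose second derivative at $0$ is $2\hf(X_i)$, and sum over $i\in I$. This gives
\[
\eta\int(1-\chi)\varphi\hf\ge n^{1/\mu-1-o(1)}.
\]
Let $\Psi=\chi(\hf-f_1)/f_1$. Fact 1 for the translates of $\hf-f_1$ gives $\|\Psi\|_\infty+\|\Psi'\|_1\le n^{-a'+o(1)}$. By (\ref{ev}) and the bound on $f-f_1$, it follows that $|P_n\Psi-\int f_1\Psi|\le n^{-2a'+o(1)}$. Since $f_1/\hf-1\ge1-\hf/f_1$, we obtain
\[
P_n(g/\hf)\ge1-P_n\Psi-n^{-2},\qquad\int g\le1-\int f_1\Psi-n^{1/\mu-1-o(1)}.
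\]
By the choice of $a'$ and $\mu$,
\begin{equation}\label{gain}
P_n(g/\hf)\ge1-o(1),\qquad P_n(g/\hf)\ge\int g+n^{1/\mu-1-o(1)}.
\end{equation}

\head{Step 3: the competitor also saves norm.} For $p>1$ let $g^\sharp$ denote the boundary value $g(\cdot+i\g)$. For $p=1$ let $g^\sharp=g(\cdot+i\g-in^{-2})$. We use the same notation for other functions. Then $\|\hf^\sharp\|_p+\|f_1^\sharp\|_p\le C\log n$, by the theorem of M.~Riesz if $p>1$ and by the bound on $\|G(\cdot+iy)\|_1$ if $p=1$. The function $\tilde u=\re\hf^\sharp$ satisfies $\|\tilde u\|_p\le M$. Since $|\chi^\sharp-\chi|+|\eta\varphi^\sharp|\le C\eta$, we have
\[
\|\re g^\sharp-\chi u_1-(1-\chi)\tilde u\|_p\to0 .
\]

Write $\hf=G*\hat u$. Let $\vartheta$ be a real polynomial times $e^{-x^2}$, or such a function times $s_n$. By (\ref{cau}), $\vartheta=G*\re\vartheta(\cdot+i\g)$, and so
\[
\int\vartheta\,(\hat u-u_1-vs_n)=\int\re\vartheta(\cdot+i\g)\,(\hf-f)=O(n^{a'-a}).
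\]
For $p>1$ we have $\tilde u=\hat u$. For $p=1$, $\tilde u$ is the convolution of $\hat u$ with a probability density whose first absolute moment is $O(n^{-2}\log n)$. In both cases it follows that $\tilde u\to u_1$ and $\tilde us_n\to v/2$ weakly (against $C_0(\R)$ if $p=1$).

Choose an interval $J$ around $x_0$ on which $v/2>|u_1|$. Since $\chi\to1$ locally uniformly, weak lower semicontinuity gives
\[
\liminf\int\chi|\tilde u|^p\ge\int_{\R\setminus J}|u_1|^p+\int_J(v/2)^p>\|u_1\|_p^p .
\]
By convexity, $\|\re g^\sharp\|_p^p\le\|u_1\|_p^p+M^p-\int\chi|\tilde u|^p+o(1)\le M^p-c$.

If $p>1$, then $g=G*\re g^\sharp$, and (\ref{gain}) contradicts (\ref{kkt}). If $p=1$, then (\ref{cau}) gives $g\le G*u$ with $u=\re g^\sharp+Cn^{-2}|g^\sharp|$. Here $\int u=\int g+O(n^{-2}\log n)$ and $\|u\|_1\le M-c/2$, so (\ref{gain}) contradicts (\ref{kkt}) for $G*u$. \done

\section{Proofs of Lemmas}

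\subsection{Propositions}

We return to the setting of Section 3.2. The following operator multiplies a mixing measure by $w$, and so localizes (\ref{lin}). Put $W(z)=w(z-i\g)$, and for $g\in\A_y$, $0<y\le1$, define
\[
Tg(s)=\re\int_{(y)}W(z)g(z)G(z-i\g-s)\,dz,\qquad s\in\R .
\]
The value does not depend on $y$.

\head{Proposition 1.} {\it For a sufficiently small absolute constant $\e$ the following hold.

{\rm(a)} $T\Delta=G*(w(\hU-U))$, \ $\rho(T\Delta)=\int w|D|\,dU$, \ and \ $\rho(Tg)=\re\int_{(y)}WgH\,dz$.

{\rm(b)} $\int g\,Tg/q\ge\En(g)/2$, and $|\int\ell\,Tg/q|\le2\sqrt{\En(\ell)\En(g)}$ for every real $\ell$.

{\rm(c)} $Tg\in\A_y$, and on $\R+iy$}
\[
|Tg(z)|\le Cw(x)|g(z)|+C_y\int e^{-|x-t|}w(t)|g(t)|\,dt .
\]

\head{Proposition 2.} {\it For all $r\ge1$, $n\ge1$ and $U$,}
\begin{gather}
\|\En(\Delta)\|_{(r)}+\Big\|\int w|D|\,dU\Big\|_{(r)}\le CL^2(0)/n,\label{cra}\\
\|\Delta(z)\|_{(r)}\le CL^2(x)\,\sigma(x)\,m(x)^{y/\pi},\qquad0\le y\le1,\label{crb}\\
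\|H(z)\|_{(r)}\le CL^2(x)\,m(x)^{-1/2}/\sin y,\qquad0<y<\pi.\label{crc}
\end{gather}

The last proposition is the key estimate. It removes the factor $m^{y/\pi}$ from the product of (\ref{crb}) and (\ref{crc}): whatever growth $\Delta$ has off the real line, $H$ decays by as much.

\head{Proposition 3.} {\it For all $r\ge1$, $n\ge1$ and $U$, on the line $y=\delta$,}
\[
\|\Delta(z)\|_{(r)}\,\|H(z)\|_{(r)}\le CL^5(x)/n .
\]

\subsection{Proofs of Lemmas 1--4}

\head{Proof of Lemma 1.} By (\ref{har}), $\sqrt{m(z)}$ is analytic and has modulus comparable to $\sqrt{m(x)}$ for $|y|\le1$. On the strip $1/L\le y\le\delta$, of width $Y=\delta-1/L$, put
\[
\phi_1(z)=\log\Big\|\frac{n\Delta(z)}{C_0L^3\sqrt{m(z)}\cosh\delta z}\Big\|_{(4r)},\qquad
\phi_2(z)=\log\Big\|\frac{\sqrt{m(z)}\,H(z)}{C_0L^3\cosh\delta z}\Big\|_{(4r)}.
\]
These are logarithms of norms of analytic functions with values in a Banach space, so they are subharmonic. Recall that $L(x)\le L+|x|$ and $m(x)\le m(0)e^{|x|}$. If $C_0$ is large, Propositions 2 and 3 give
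\[
\phi_1\le N_0(y-1/L),\quad\phi_2\le0\quad\text{in the strip},\qquad\phi_1+\phi_2\le0\quad\text{on }y=\delta .
\]
We can therefore choose a continuous function $\beta$ such that
\begin{equation}\label{sand}
\max\{\phi_1(x+i\delta),0\}\le\beta(x)\le\min\{-\phi_2(x+i\delta),N_0Y\}.
\end{equation}
Any such choice will do. Let $h$ be the bounded harmonic function on $0<y<Y$ with boundary values $0$ below and $\beta$ above. By the maximum principle,
\begin{equation}\label{mp}
\phi_1(z)\le h(z-i/L)\le-\phi_2(z).
\end{equation}
The Poisson formula for a strip shows that $h=\im\Theta$, where $\Theta$ is real on $\R$ and
\begin{equation}\label{poi}
\Theta'(z)=\frac\pi{4Y^2}\int\frac{\beta(s)\,ds}{\cosh^2(\pi(z-s)/2Y)} .
\end{equation}
Here $0\le\beta\le N_0Y$ and $\delta/2\le Y\le\delta$, and the kernel has a bounded logarithmic derivative for $|y|\le Y/2$. This gives (\ref{ph}) for small $y_0$. On $y=y_0$ we then have $|h(z)-h(z-i/L)|\le2N_0/L\le1$, and (\ref{lh}) follows from (\ref{mp}). \done

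\head{Proof of Lemma 2.} Clearly $|k_{\Theta_\pm}(x,s)-k_\Theta(x,s)|\le be^{-(x-s)^2}$. If $\nu\equiv0$ there is nothing more to prove. Otherwise $0\le1-\kappa(x)\le\min(1,b^2/\nu(x))$, while (\ref{ph}) gives
\[
|k_{\Theta_-}(x,s)|\le C(\nu(x)+b)e^{-(x-s)^2/2}.
\]
This proves (\ref{kk}).

On $y=y_0$, (\ref{ph}) gives $h\ge\nu y_0/2$ and $\re(1/\Theta')\ge2/(3\nu)$. As $y_0<2/3$,
\[
2h-\log|\kappa|\ge\nu y_0+\frac{2b^2}{3\nu}\ge2b\sqrt{2y_0/3}\ge2by_0 .
\]
Together with $|\kappa|\le1$, this shows that $|\kappa|e^{|h-by_0|}\le e^{h-by_0}$, which implies (\ref{km}). \done

\head{Proof of Lemma 3.} Put $d=\Delta-\ell_-\in\A_{y_0}$. Apply (\ref{id}) to the function $Td/q$. Since $\rho(T\Delta)\ge0$,
\[
\int\frac{d\,Td}q\le\int\frac{(\ell_+-\ell_-)\,Td}q+Z+\rho(T\ell_-),\qquad Z=\xi\Big(\frac{Td}q\Big)-\int\frac{\ell_+Td}q .
\]
By Proposition 1(b), it follows that
\[
\En(d)\le C\{\En(\ell_+-\ell_-)+|Z|+|\rho(T\ell_-)|\}.
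\]

By (\ref{kk}) and (\ref{noise}), $\|\ell_+(x)-\ell_-(x)\|_{(4r)}\le Cb^2\sigma(x)$. So (\ref{mom}) gives $\|\En(\ell_+-\ell_-)\|_{(r)}\le Cb^4/n$.

On $y=y_0$, (\ref{km}) and (\ref{noise}) give $\|\ell_-(z)\|_{(4r)}\le CL^{-3}\sigma(x)e^{h(z)}$. Hence Proposition 1(a) and (\ref{lh}) give
\[
\|\rho(T\ell_-)\|_{(r)}\le\frac Cn\int w(x)e^{\delta|x|}\,dx\le\frac Cn .
\]

On the real line $\|\ell_-(t)\|_{(4r)}\le CL\sigma(t)$, so $\|d(t)\|_{(4r)}\le CL^2\sigma(t)e^{\delta|t|}$ by (\ref{crb}). Since $h\ge0$ and $1/2+\e+\delta<1$, Proposition 1(c) and (\ref{lh}) yield
\[
\|Td(z)\|_{(4r)}\le CL^3w(x)\sigma(x)e^{h(z)+\delta|x|},\qquad y=y_0 .
\]
Now (\ref{split}) for $\Theta_+$, together with (\ref{mom}), gives $\|Z\|_{(r)}\le C/n$. \done

\head{Proof of Lemma 4.} Here $U$ is fixed, and constants may depend on it. We show that for each $z$ on the line $y=\delta$
\begin{equation}\label{two}
\sqrt n\,\|H(z)\|_{(4r)}\le n^{-\omega(z)/2+o(1)},\qquad\sqrt n\,\|\Delta(z)\|_{(4r)}\le n^{\omega(z)/2+o(1)}.
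\end{equation}
Granting this, let $\beta(x)$ be the point of the interval (\ref{sand}) nearest to $\frac12\omega(x+i\delta)\log n$. Since $\omega(x+i\delta)\le\delta/\g$, we get $\beta(x)/\log n\to\frac12\omega(x+i\delta)$ boundedly. By (\ref{poi}), $\nu(0)/\log n\to\frac12\partial_y\omega(0)$, as required.

The proof of (\ref{two}) follows a pattern familiar from rational approximation of Markov functions; see Stahl and Totik (1992). Let $F$ be bounded and analytic in a domain and continuous up to its boundary, and let $\omega_z$ be harmonic measure at $z$. Split the boundary into two parts $\Gamma_1,\Gamma_2$ of harmonic measures $\theta,1-\theta$. Subharmonicity of $\log|F|$ and Jensen's inequality give
\begin{equation}\label{tc}
|F(z)|\le2\Big(\int_{\Gamma_1}|F|\,d\omega_z\Big)^\theta\Big(\int_{\Gamma_2}|F|\,d\omega_z\Big)^{1-\theta}.
\end{equation}

Apply this to $H$ in $\{\eta<y<\pi-\eta\}\setminus(S+i\g)$. On $S+i\g$ the measure $\omega_z$ is absolutely continuous with respect to length, and hence with respect to $U$. Let $\Gamma_1$ be the part of $S+i\g$ where $|x|\le A$ and $d\omega_z/dU\le A$. By (\ref{cra}), the first integral has norm $O(n^{-1}\log^2n)$. By (\ref{crc}), the second has norm $O(n^{-1/2}\log^2n)$, because $m(x)\ge cne^{-|x|}$ and $\omega_z\{|x|>t\}=O(e^{-t})$. H\"older's inequality gives $\sqrt n\|H(z)\|_{(4r)}\le n^{-\theta/2+o(1)}$. Letting $A\to\infty$ and then $\eta\to0$, we have $\theta\to\omega(z)$. This proves the first bound.

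For the second bound we first remove the poles of $\Delta$. This function is meromorphic in $\{0\le y\le\pi\}\setminus(S+i\g)$, with $|\Delta(z)|\le1/|\cos y|$ and $\Delta(x+i\pi)=-\Delta(x)$. On a component $J$ of $\R\setminus S$,
\[
i\Delta(t+i\g)=\frac1\pi\int\frac{(\hU-U)(ds)}{\sinh(t-s)}
\]
is real. Its poles are the atoms $s_1<\dots<s_k$ of $\hU$ in $J$, and their residues are positive. So it has a zero $t_j$ in each interval $(s_j,s_{j+1})$. Put
\[
B_s(z)=\tanh\frac{z-i\g-s}2,\qquad \Pi_J=B_{s_k}\prod_{j<k}\frac{B_{s_j}}{B_{t_j}},\qquad F=\Delta\prod_J\Pi_J ,
\]
with $\Pi_J=1$ if $k=0$. Then $F$ is analytic off $S+i\g$, and $|F|=|\Delta|$ on the lines $y=0$ and $y=\pi$.

We have $|\partial_s\log B_s(z)|=\pi|G(z-s)|$, and $|B_s(z)|\to1$ as $s\to\infty$. The intervals $(s_j,t_j)$ and $(s_k,\infty)$ are disjoint, so
\[
\big|\log|\Pi_J(z)|\big|\le\pi\|G(\cdot+iy)\|_1\le C\log(2/|\cos y|).
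\]
The number of components $J$ is fixed, and this bound is locally integrable. By the sub-mean value property, $|F|\le C_\eta$ at distance at least $\eta$ from $S+i\g$.

Apply (\ref{tc}) to $F$ in the strip $0<y<\pi$ with the closed $\eta$-neighbourhood of $S+i\g$ removed, taking for $\Gamma_2$ the two lines. By (\ref{crb}) with $y=0$, we get $\|\Delta(z)\|_{(4r)}\le C_\eta(n^{-1/2}\log^2n)^{1-\theta}$. Again $\theta\to\omega(z)$ as $\eta\to0$. \done

\section{Proofs of Propositions}

\head{Proof of Proposition 1.} The second formula in (\ref{cau}), applied to $wG(\cdot-s)$ on the line $\im z=y-\g$, shows that $T[G(\cdot-t)](s)=w(t)G(t-s)$. This gives the formula for $T\Delta$. Then (\ref{lin}) gives
\[
\rho(T\Delta)=\int wD\,d(\hU-U)=\int w|D|\,dU .
\]
The last formula in (a) is Fubini's theorem.

Lowering the contour in the definition of $T$ to $\R$, we find
\[
Tg(x)=g(x)\re W(x)+\frac1\pi\,\mathrm{p.v.}\!\int\frac{g(t)\im W(t)}{\sinh(x-t)}\,dt,
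\]
and $|W-w|\le C\e w$ on $\R$. Convolution with $\mathrm{p.v.}\,1/\sinh$ is bounded on $L_2$, since its multiplier is a constant times $\tanh(\pi t/2)$. It is also bounded, with an absolute constant, on $L_2$ with weight $1/(wq)$. Indeed, the logarithm of this weight is $\frac32$-Lipschitz. Conjugation by its square root therefore changes the kernel by at most $(e^{3|x-t|/4}-1)/|\sinh(x-t)|$, which is an integrable function of $x-t$. Consequently
\[
\int\frac{(Tg-wg)^2}{wq}\le C\e^2\En(g),
\]
and (b) follows for small $\e$ by the Cauchy--Schwarz inequality.

Write the real part in the definition of $T$ as half the sum of two conjugate integrals, over lines slightly beyond $\pm y$. This shows that $Tg\in\A_y$. Above the real line,
\[
Tg(z)=W(z)g(z)+\frac1\pi\int\frac{g(t)\im W(t)}{\sinh(z-t)}\,dt ,
\]
because both sides are analytic and have the same boundary values on $\R$. This gives (c). \done

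\head{Proof of Proposition 2.} Write $L=L(0)$. Applying (\ref{id}) to $T\Delta/q$ and using Proposition 1, we get
\[
\frac12\En(\Delta)+\int w|D|\,dU\le\xi(T\Delta/q).
\]
Use (\ref{split}) with $y=1$ and $\Theta(z)=Lz+z^3$, for which $\im\Theta(x+i)=L+3x^2-1$. Since $|T\Delta(x+i)|\le C(\hf+f)(x)$, we have $\|(T\Delta/q)(x+i)\|_{(2r)}\le C$. So the right side of (\ref{split}) is at most $C\sigma(0)e^{-L}\le C/n$.

Next, $|k_\Theta(x,s)|\le C(L+x^2)e^{-|x-s|}$. Hence (\ref{noise}) and (\ref{mom}) give $\|\En(\ell_\Theta)\|_{(r)}\le CL^2/n$. As
\[
\Big|\int\ell_\Theta T\Delta/q\Big|\le2\sqrt{\En(\ell_\Theta)\En(\Delta)}\le\frac14\En(\Delta)+4\En(\ell_\Theta),
\]
inequality (\ref{cra}) follows.

By translation it suffices to prove (\ref{crb}) and (\ref{crc}) for $x=0$. Formula (\ref{rep}) with $\Theta(z)=Lz$ and $y=1$, together with (\ref{cs}), gives
\[
|\Delta(0)|\le CL\sqrt{q(0)\En(\Delta)}+Ce^{-L}(\hf+f)(0).
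\]
This proves (\ref{crb}) on the real line. On the line $y^*=\g(1-1/(4L))$, (\ref{har}) and (\ref{mom}) give $\|\Delta(x+iy^*)\|_{(r)}\le CL\sigma(x)\sqrt{m(x)}$. The three lines theorem for $\Delta(z)e^{-z^2}$, as a function with values in $L_r(\Pb)$, now yields
\[
\|\Delta(iy)\|_{(r)}\le CL^2\sigma(0)\,m(0)^{y/(2y^*)}\le CL^2\sigma(0)\,m(0)^{y/\pi}.
\]

For (\ref{crc}), put $\varphi(t)=G(iy-i\g-t)$, so that $|\varphi(t)|\le e^{-|t|}/\sin y$. By (\ref{id}),
\[
H(iy)=\xi(\varphi/q)-\int\varphi\Delta/q .
\]
The last integral obeys the required bound by (\ref{crb}) and (\ref{mom}). In the first term, represent $1/q$ by (\ref{rep}) with $\Theta=0$, on the line $\R+i$. Then $\xi$ acts only on nonrandom functions, and (\ref{noise}) gives
\[
\|\xi(\varphi/q)\|_{(r)}\le\frac C{\sin y}\int e^{-|s|}\sigma(s)\|1/q(s)\|_{(2r)}\,ds\le\frac C{\sqrt{m(0)}\,\sin y}.
\]
\done

\head{Proof of Proposition 3.} Again take $x=0$ and $L=L(0)$. Let $\hU^*$ and $\Delta^*=G*(\hU^*-U)$ be computed from an independent copy of the sample, and put $\Phi=\Delta^*H$. By independence, $\|\Phi(z)\|_{(r)}=\|\Delta(z)\|_{(r)}\|H(z)\|_{(r)}$. Put $\eta=\min(1/L,\delta/2)$ and
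\[
Z=\int e^{-s^2}|\Phi(s+i\eta)|\,ds+\int e^{-s^2}|D(s)|\,U(ds).
\]
Since $m(0)^\eta\le e$, Proposition 2 gives $\|Z\|_{(r)}\le CL^5/n$. It remains to show that $|\Phi(i\delta)|\le CZ$.

Let $0<y<\g$. Let $Q$ be analytic with Gaussian decay on the strip $y\le\im z\le\pi-y$, and real on its middle line. The second formula in (\ref{cau}), applied to $Q(\cdot+i\g)D$ and integrated against $\hU^*-U$, gives
\begin{equation}\label{top}
\re\int_{(y)}Q\Phi\,dz=\int Q(s+i\g)D(s)\,(\hU^*-U)(ds).
\end{equation}
First take $Q(z)=e^{-(z-i\g)^2}$ and $y=\eta$. Since $D\le0$, we obtain
\[
\int e^{-s^2}|D|\,d\hU^*\le CZ .
\]
Next take $y=1$ and, for $\alpha\in\{1,i\}$,
\[
Q(z)=e^{-(z-i\g)^2}\Big(\frac\alpha{z-i\delta}+\frac{\bar\alpha}{z-i(\pi-\delta)}\Big).
\]
The right side of (\ref{top}) is at most $CZ$ in absolute value. Lower the contour on the left to $\R+i\eta$. The new integral is also at most $CZ$ in absolute value, and the pole at $i\delta$ contributes $-2\pi i\alpha e^{(\g-\delta)^2}\Phi(i\delta)$. The two choices of $\alpha$ bound the imaginary and real parts of $\Phi(i\delta)$ by $CZ$. \done

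\section*{References}
{\small\parindent0pt\parskip3pt

Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97, 113--150.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. \emph{Math. Methods Statist.} 5, 357--368.

Guerre, E. and Tsybakov, A. B. (1998). Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. \emph{Probab. Theory Related Fields} 112, 33--51.

Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

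Ibragimov, I. A. and Hasminskii, R. Z. (1980). Estimation of distribution density. \emph{Zap. Nauchn. Sem. LOMI} 98, 61--85.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 86--94.

[LSA] Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models (2026). arXiv:2612.29396.

Mason, D. M. (2009). Risk bounds for kernel density estimators. \emph{J. Math. Sci.} 163, 238--261.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Schipper, M. (1996). Optimal rates and constants in $L_2$-minimax estimation of probability density functions. \emph{Math. Methods Statist.} 5, 253--274.

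Stahl, H. and Totik, V. (1992). \emph{General Orthogonal Polynomials}. Cambridge University Press.

Stepanova, N. (2011). On estimation of analytic density in $L_p$. arXiv:1110.1904.

Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica} 19, 1297--1318.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
\par}

\end{document}
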